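\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Segmenting Dependent Subspaces from Few Samples via Koszul Self-Expression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when self-expression gives a block diagonal affinity matrix for data on a union of subspaces. Lu \emph{et al.} proved that it does for every objective satisfying their Enforced Block Diagonal (EBD) conditions, provided that the subspaces are independent. This allows at most $d/r$ subspaces of dimension $r$ in $\R^d$. We keep the objective and the constraint $X=XZ$, and add linear constraints indexed by a degree $m$ and a level $s\le r$. For generic data we obtain all the conclusions of the EBD theorem for $c_m(d/r)^m$ subspaces, from $O(r^m/s^{m-1})$ points on each. No condition on angles or on the spread of the points is needed, and least squares regression gives exactly the true segmentation. The cost is polynomial for fixed $m$ and $s$. We also prove that, beyond $2m(d/r)^{m-1}$ subspaces, least squares regression with any fixed polynomial kernel needs more than $\binom{r+m-1}{m}$ points per subspace. The new model goes below this barrier by any constant factor in polynomial time, and by a power of $r$ in subexponential time.
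\end{abstract}

\section{Introduction}
Motion trajectories and face images are commonly modeled by a union of low dimensional subspaces. To use such a model, one must find out which points lie on the same subspace. We study the noise free form of this problem.

\begin{definition}
(Subspace Segmentation) Let $\cS_1,\dots,\cS_k\subset\R^d$ be unknown subspaces of dimensions $r_i\le r$. We are given the columns of $X=[X_1,\dots,X_k]=[x_1,\dots,x_n]$ in an unknown order, where $X_i$ consists of $n_i$ nonzero points of $\cS_i$. The task is to recover the clusters $X_i$.
\end{definition}

Write $x_a=U_iy_a$ for the points of $X_i$, with $U_i\in\R^{d\times r_i}$ and $y_a\in\R^{r_i}$. A statement holds for \emph{generic data} if it holds for all $(U_i),(y_a)$ outside the zero set of a nonzero polynomial. It then holds with probability one under every joint density, however small the angles and however badly conditioned the samples. We write $N_m(r)=\binom{r+m-1}{m}$.

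\subsection{Prior Works}
Sparse Subspace Clustering (SSC) \cite{SSC}, Low-Rank Representation (LRR) \cite{LRR} and Least Squares Regression (LSR) \cite{LSR} are instances of
\begin{equation}\label{Eq_old}
\min f(Z)\ \ \text{s.t.}\ X=XZ,\ Z\in\Gamma,
\end{equation}
where $\Gamma$ expresses side constraints such as $\diag(Z)=0$. The main theorem of Lu \emph{et al.} \cite[Theorem 2]{LSR} treats all $f$ satisfying the EBD conditions. If the subspaces are independent, every solution is block diagonal, and each block solves the same problem for its own cluster. Later versions allow data dependent objectives \cite{BDR} and affine subspaces \cite{Affine}, but keep an independence assumption. For equal dimensions, independence means $k\le d/r$.

Particular objectives can go further. SSC is block diagonal on dependent subspaces under conditions on the angles and the spread of the points \cite{SC}, or under a nullspace condition \cite{Kaba}. These conditions hold in suitable uniform random models, but genericity does not imply them. The $\ell^0$ objective works for generic data with $r_i+1$ points per subspace \cite{L0}, but its exact minimization by exhaustive search costs $n^{O(r)}$.

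Another route is to replace each point by a vector of polynomial features, such as $x^{\otimes m}$. This is done in Generalized PCA \cite{GPCA}, kernel self-expression \cite{KLRR} and robust subspace recovery \cite{BCPV}. Whether the lifted subspaces are independent is a question on Hilbert functions, studied by Carlini, Catalisano and Geramita \cite{CCG1,CCG2}. The guarantees closest to ours are those of Chandra \emph{et al.} \cite{CGKMS}, completed by Bhaskara \emph{et al.} \cite{BESV}. They segment perturbed subspaces with independent lifts in polynomial time, and they tolerate noise. However, the lifted samples must span the lift of each subspace, which takes at least $N_m(r)$ points in degree $m$.

So the EBD theorem needs few points but allows few subspaces, while lifting allows many subspaces but needs many points. Can the EBD theorem hold for as many subspaces as lifting allows, with fewer points than any lifting needs?

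\subsection{Paper Contributions}
We answer this question positively. First, we define a family of affine subsets of $\{Z\mid X=XZ\}$, computed from $X$ by linear algebra. On these sets the EBD theorem holds for $c_m(d/r)^m$ generic subspaces with $O(r^m/s^{m-1})$ points each (Theorem \ref{Thm_main}). Second, we show that the least squares solution also has connected blocks, so the segmentation is exact (Theorem \ref{Thm_exact}). Third, we show that no polynomial feature map achieves this (Theorem \ref{Thm_barrier}), and that the order $(d/r)^m$ is sharp for our model (Theorem \ref{Thm_tight}).

Several ingredients come from other fields. The linear systems we use are variants of Koszul cohomology of point sets \cite{GL} and of Koszul--Young flattenings \cite{LO,KMW}. The idea that higher syzygies detect structure missed by the quadratic lift appears in Randriambololona's distinguisher for codes \cite{Ran}. A similar exchange of time for data is given by the Kikuchi hierarchy in tensor PCA \cite{WEM}. Our contributions are the segmentation model and its analysis, in particular the proof that generic syzygies never mix different clusters.

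\section{Theoretical Analysis}
We begin by seeing what has to change in problem (\ref{Eq_old}). A subspace $\cN\subset\R^n$ \emph{splits} along a partition of $\{1,\dots,n\}$ if it is a direct sum of subspaces supported on the parts. We write $\operatorname{col}(M)$ for the column space of $M$. The following elementary fact is a noise free form of the closed formula in \cite{LSR}.

\begin{theorem}\label{Thm_proj}
Let $Q$ be the orthogonal projector onto $\cN$. The problem
\[
\min\|Z\|_F\ \ \text{s.t.}\ \operatorname{col}(I-Z)\subset\cN,\ \diag(Z)=0
\]
is feasible if and only if all $Q_{aa}>0$. Its solution is then $Z^*=I-Q\Diag(Q_{11},\dots,Q_{nn})^{-1}$, which is block diagonal along a partition if and only if $\cN$ splits along it.
\end{theorem}
\textit{Proof}. Column $a$ of $I-Z$ is a vector $w\in\cN$ with $\langle w,Qe_a\rangle=w_a=1$, and it contributes $\|w\|^2-1$ to $\|Z\|_F^2$. Such a vector exists if and only if $Qe_a\ne0$, and the shortest one is $Qe_a/Q_{aa}$. Finally, $\cN$ splits if and only if $Q$ is block diagonal. \qed

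The space $\ker X$ splits along the clusters exactly when their spans are independent. Hence independence cannot be weakened in (\ref{Eq_old}) as long as the theorem is to cover LSR. The feasible set must be made smaller.

Fix integers $m\ge1$ and $1\le s\le\min_ir_i$, and put $\ell=m-1$. Let $\Lambda^s\R^d$ be the $s$-th exterior power. For $x\neq0$ define
\[
\cT=(\Lambda^s\R^d)^{\otimes\ell},\qquad \cB(x)=(x\wedge\Lambda^{s-1}\R^d)^{\otimes\ell}\subset\cT .
\]
\begin{definition}
(Koszul Kernel) A \emph{syzygy} of $X$ is an $n\times\dim\cT$ matrix $Y$ with $XY=0$ whose $a$-th row $\eta_a$ lies in $\cB(x_a)$ for every $a$. The \emph{Koszul kernel} $\cK(X)$ is the span of the columns of all syzygies of $X$.
\end{definition}
The equation $XY=0$ can also be written as $\sum_ax_a\otimes\eta_a=0$. Our model is
\begin{equation}\label{Eq_new}
\min f(Z)\ \ \text{s.t.}\ \operatorname{col}(I-Z)\subset\cK(X),\ Z\in\Gamma.
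\end{equation}
Since $\cK(X)\subset\ker X$, every feasible $Z$ satisfies $X=XZ$. For $m=1$ we have $\cB(x)=\cT=\R$, so (\ref{Eq_new}) is problem (\ref{Eq_old}). For $s=1$ the syzygies correspond to the linear relations among the $x_a^{\otimes m}$. The gain comes from $s>1$.

We use the conditions of \cite{LSR}, with the permutation condition written as in \cite{BDR,Affine}.

\medskip\noindent\textbf{Enforced Block Diagonal Conditions.} Let $f$ be defined on a set $\Gamma$ of square matrices.
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item $\Gamma$ and $f$ are invariant under $Z\mapsto P^TZP$ for permutation matrices $P$.
\item If $Z=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]\in\Gamma$ with $A,D$ square, then $\Diag(A,D)\in\Gamma$ and $f(Z)\ge f(\Diag(A,D))$, with equality only if $B=0$ and $C=0$.
\item $\Diag(A,D)\in\Gamma$ if and only if $A,D\in\Gamma$, and then $f(\Diag(A,D))=f(A)+f(D)$.
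\end{enumerate}

The number of points needed on a subspace of dimension $r$ is governed by
\begin{equation}\label{Eq_nu}
\nu(r)=\frac{s\,N_m(r)}{N_m(s)}=r\prod_{j=1}^{m-1}\frac{r+j}{s+j}\ \le\ \frac{r^m}{s^{m-1}}.
\end{equation}

\begin{theorem}\label{Thm_main}
Let $m\ge2$ and $\max(m,s)\le r_i\le r$. Assume that the data are generic and that, for some $\kappa\ge1$,
\begin{equation}\label{Eq_cond}
n_i\le\kappa\,\frac{r_i^m}{s^{m-1}}\ \text{ for all }i,\qquad \kappa k\le\Big(\frac{d}{1600\,m^2r}\Big)^m .
\end{equation}
\begin{enumerate}
\item[(a)] If $f$ satisfies the EBD conditions (1)(2), every optimal solution of (\ref{Eq_new}) is block diagonal: $Z^*=\Diag(Z_1^*,\dots,Z_k^*)$ with $Z_i^*\in\R^{n_i\times n_i}$.
\item[(b)] If also $n_i>2\nu(r_i)-r_i$ for all $i$, then $\cK(X)=\ker X_1\oplus\dots\oplus\ker X_k$. If in addition $f$ satisfies (1)(2)(3), each $Z_i^*$ is optimal for
\begin{equation}\label{Eq_sub}
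\min f(W)\ \ \text{s.t.}\ X_i=X_iW,\ W\in\Gamma.
\end{equation}
\end{enumerate}
If $m=2$ and all $r_i=r\le d/2$, condition (\ref{Eq_cond}) may be replaced by
\begin{equation}\label{Eq_cond2}
s\,\Big\lceil\frac kb\Big\rceil\Big\lceil\frac{\max_in_i}{h}\Big\rceil\le bh,\qquad b=\Big\lfloor\frac d{2r}\Big\rfloor,\quad h=\Big\lfloor\frac r2\Big\rfloor .
\end{equation}
\end{theorem}

For clusters of equal size, (\ref{Eq_cond2}) says $sn\le d^2/16$ up to rounding. The theorem rests on two propositions, which are proved in the Appendix.

\begin{proposition}\label{Prop_split}
Under the assumptions of Theorem \ref{Thm_main}, with either (\ref{Eq_cond}) or (\ref{Eq_cond2}), we have $\cK(X)=\cK(X_1)\oplus\dots\oplus\cK(X_k)$.
\end{proposition}

\begin{proposition}\label{Prop_one}
Let $X$ consist of $n$ generic points of one subspace of dimension $r\ge\max(2,s)$. If $n>\nu(r)$, then $\cK(X)$ splits along no nontrivial partition. In particular, no coordinate vanishes identically on it. If $n>2\nu(r)-r$, then $\cK(X)=\ker X$.
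\end{proposition}

\noindent\textit{Proof of Theorem \ref{Thm_main}}. Let $Z^*$ be optimal and let $Z^D$ be its block diagonal part. If $x_a$ belongs to $X_i$, column $a$ of $I-Z^D$ is the $i$-th part of column $a$ of $I-Z^*$. By Proposition \ref{Prop_split} it lies in $\cK(X)$. Applying condition (2) $k-1$ times gives $Z^D\in\Gamma$, and $f(Z^D)<f(Z^*)$ unless $Z^D=Z^*$. This proves (a).

The formula for $\cK(X)$ in (b) follows from the two propositions. With condition (3), a block diagonal matrix is then feasible for (\ref{Eq_new}) if and only if each block is feasible for (\ref{Eq_sub}), and its cost is the sum of the costs of its blocks. So each $Z_i^*$ is optimal. \qed

In case (b) the constraint in (\ref{Eq_new}) is exactly $\tilde X=\tilde XZ$, where $\tilde X=\Diag(X_1,\dots,X_k)$. This is the constraint we would have if the same clusters were moved to independent subspaces, and it is obtained without knowing the clusters. Thus other results for independent subspaces whose objective depends only on $Z$, such as the block diagonality of LRR \cite{LRR}, carry over as well.

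\section{Subspace Segmentation via Koszul LSR}

\subsection{Koszul Least Squares Regression}
A block diagonal matrix determines the clusters only if its blocks are connected. We therefore choose the Frobenius norm in (\ref{Eq_new}) and call the result Koszul LSR (KLSR):
\begin{equation}\label{Eq_KLSR}
\min\|Z\|_F\ \ \text{s.t.}\ \operatorname{col}(I-Z)\subset\cK(X),\ \diag(Z)=0.
\end{equation}

\begin{theorem}\label{Thm_exact}
Under the assumptions of Theorem \ref{Thm_main}, let $n_i>\nu(r_i)$ for all $i$. Then (\ref{Eq_KLSR}) has a unique solution $Z^*$, and the connected components of the graph with weights $|Z^*|+|Z^*|^T$ are exactly the $k$ clusters.
\end{theorem}
\textit{Proof}. Apply Theorem \ref{Thm_proj} to $\cN=\cK(X)$. By Propositions \ref{Prop_split} and \ref{Prop_one}, no coordinate vanishes on $\cN$, and $\cN$ splits along the clusters but along no finer partition. \qed

The syzygies solve a linear system with $n\binom{d-1}{s-1}^\ell$ unknowns and $d\binom ds^\ell$ equations. So KLSR takes $\big(nd\binom ds^\ell\big)^{O(1)}$ arithmetic operations.

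To read off the trade-off, fix $m$ and take $r_i=r$ and $n_i=\lfloor\nu(r)\rfloor+1$. Then $\kappa=2$ is admissible, so Theorem \ref{Thm_exact} covers all $k\le c_m(d/r)^m$, where $c_m=\frac12(1600m^2)^{-m}$ does not depend on $s$.
\begin{itemize}
\item For $s=\lceil2/\varepsilon\rceil\le r$ we have $\nu(r)\le2N_m(r)/(s+1)<\varepsilon N_m(r)$, and the cost is polynomial for fixed $\varepsilon$.
\item For $s=\lceil r^\gamma\rceil$ with $0<\gamma<1$ we have $\nu(r)\le r^{m-\gamma(m-1)}$. The cost is $n^{O(1)}\exp(O(r^\gamma\log d))$, which is subexponential in $r$ when $d$ is polynomial in $r$.
\item For $s=r$ we need $r+1$ points, the least number for which generic points of a subspace can express each other.
\end{itemize}

\begin{table}[t]
\caption{Guarantees for generic noise free data, with $r_i=r$ and $m$ fixed.}
\centering
\begin{tabular}{c|c|c|c}
\hline
&Subspaces&Points per subspace&Cost\\ \hline
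LSR \cite{LSR}&$d/r$&$r+1$&polynomial\\ \hline
Lifting by $x^{\otimes m}$&order $(d/r)^m$&$N_m(r)+1$&polynomial\\ \hline
$\ell^0$-SSC \cite{L0}&any number&$r+1$&$n^{O(r)}$\\ \hline
KLSR&order $(d/r)^m$&$\lfloor sN_m(r)/N_m(s)\rfloor+1$&$n^{O(1)}d^{O(s)}$\\ \hline
\end{tabular}
\end{table}

\subsection{Why Koszul Constraints?}
One may hope to get the same saving from a better choice of kernel. This is impossible for polynomial features of any degree.

\begin{theorem}\label{Thm_barrier}
Fix a nonzero polynomial map $\varphi:\R^d\to\R^R$ and an integer $m\ge2$. Let the data be generic, with all $r_i=r$ and $k>2m(d/r)^{m-1}$. If the problem
\[
\min\|Z\|_F\ \ \text{s.t.}\ \varphi(X)=\varphi(X)Z,\ \diag(Z)=0
\]
is feasible and its solution is block diagonal, then $n_i>N_m(r)$ for all $i$.
\end{theorem}

Here $\varphi$ is applied to each column. Once $d/r>2m/c_m$, there is a range $2m(d/r)^{m-1}<k\le c_m(d/r)^m$. In this range KLSR succeeds in polynomial time with an arbitrarily small constant fraction of the points that every polynomial kernel needs, provided that $r$ is large. For example, take $m=2$. Beyond $4d/r$ subspaces every such kernel needs more than $r(r+1)/2$ points per subspace. KLSR needs only more than $r(r+1)/(s+1)$. By (\ref{Eq_cond2}), it handles about $(d/r)^2/16$ subspaces when $d/r$ and $r/s$ are large.

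The number of subspaces in Theorem \ref{Thm_exact} has the right order at every level $s$.

\begin{theorem}\label{Thm_tight}
Let $m\ge2$ and let the data be generic, with $r_i=r\ge\max(m,s)$, $d\ge mr$ and $n_i>\nu(r)$. If $k>2(8md/r)^m$, the solution of (\ref{Eq_KLSR}) is not block diagonal.
\end{theorem}

Both theorems are proved in the Appendix.

\subsection{Algorithm of Subspace Segmentation by KLSR}
Algorithm 1 collects the steps. It does not need the number of subspaces as an input.

\begin{algorithm}[h]
\caption{Subspace Segmentation via KLSR}
\textbf{Input:} data matrix $X$, degree $m$, level $s$.
\begin{enumerate}
\item Find a basis of the solutions of $XY=0$ with rows $\eta_a\in\cB(x_a)$.
\item Compute the projector $Q$ onto the span of their columns.
\item Set $Z^*=I-Q\Diag(Q_{11},\dots,Q_{nn})^{-1}$.
\item Return the connected components of $|Z^*|+|Z^*|^T$.
\end{enumerate}
\end{algorithm}

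\section{Conclusions}
After adding Koszul constraints, the block diagonal theorem of Lu \emph{et al.} holds for order $(d/r)^m$ generic subspaces, for the same class of objectives. The level $s$ lowers the number of points per subspace from $N_m(r)+1$ to $r+1$ while keeping this order, and thereby passes a barrier that holds for all polynomial kernels. Our results concern generic noise free data and exact arithmetic. We have not proved noise bounds or optimized the constants, and the linear systems grow quickly with $s$. We report no experiments.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{Prop_split}}
It suffices to show that the $k$ spaces $\sum_{a\in X_i}x_a\otimes\cB(x_a)$ are independent. Indeed, $XY=0$ then gives $X_iY_i=0$ for the row blocks $Y_i$ of every syzygy, so $\cK(X)\subset\bigoplus_i\cK(X_i)$. The reverse inclusion follows by padding with zero rows.

Independence at one special configuration is not enough, because the dimensions of these spaces may drop there. We therefore enlarge them to spaces whose dimensions we can control.

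\medskip\noindent\textbf{Step 1: enlargement.} Fix $\theta>0$. For a subspace $\cS$ and $0\le j\le s$, let $F^j(\cS)=\Lambda^j\cS\wedge\Lambda^{s-j}\R^d$. Define
\begin{align*}
\cH(\cS)&=\sum_{j_1\cdots j_\ell>\theta}F^{j_1}(\cS)\otimes\dots\otimes F^{j_\ell}(\cS),\\
\cE_i&=\cS_i\otimes\cH(\cS_i)+\sum_{a\in X_i}x_a\otimes\cB(x_a).
\end{align*}
Then $\dim\cE_i\le\Delta_i$, where
\[
\Delta_i=r_i\dim\cH(\cS_i)+\sum_{a\in X_i}\Big(\dim\cB(x_a)-\dim\big(\cB(x_a)\cap\cH(\cS_i)\big)\Big).
\]

A basis of $\R^d$ induces a basis $e_J=e_{J_1}\otimes\dots\otimes e_{J_\ell}$ of $\cT$, indexed by the tuples $J$ of $s$-subsets of $\{1,\dots,d\}$. Choose the basis so that its $c$-th vector is $x_a$ and the vectors indexed by a set $C\ni c$ span $\cS_i$. Then
\begin{equation}\label{Eq_basis}
\begin{aligned}
\cB(x_a)&=\operatorname{span}\{e_J: c\in J_t\text{ for all }t\},\\
\cH(\cS_i)&=\operatorname{span}\{e_J:\textstyle\prod_t|J_t\cap C|>\theta\}.
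\end{aligned}
\end{equation}
So $\Delta_i$ does not depend on the position of the data. We will prove that for generic data
\begin{equation}\label{Eq_rank}
\dim\sum_i\cE_i\ \ge\ \sum_i\Delta_i ,
\end{equation}
which forces the $\cE_i$ to be independent. The left side is the rank of a matrix whose entries are polynomials in $(U_i),(y_a)$. Hence one example satisfying (\ref{Eq_rank}) is enough.

\medskip\noindent\textbf{Step 2: reduction to a combinatorial design.} Let $b=\lfloor d/(mr)\rfloor\ge1$ and $h_i=\lfloor r_i/m\rfloor\ge1$. Choose coordinate subspaces $V_0,\dots,V_\ell$ of $\R^d$ on disjoint sets of $br$ coordinates. Divide each of $V_1,\dots,V_\ell$ into $b$ blocks of $r$ coordinates. Divide the first $mh_i$ coordinates of $\R^{r_i}$ into parts $0,\dots,\ell$ of size $h_i$.

A \emph{design} assigns, for each $t=1,\dots,\ell$, a block $\beta_t(i)\in\{1,\dots,b\}$ to each cluster and a position $u_t(a)\in\{1,\dots,h_i\}$ to each point $a$ of $X_i$. Let $\iota_{i,t}$ embed $\R^{r_i}$ as the first $r_i$ coordinates of block $\beta_t(i)$ of $V_t$, and call this set of coordinates $C_{i,t}$. Let $c_t(a)\in C_{i,t}$ be the image of coordinate $u_t(a)$ of part $t$.

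For a tuple $J$, put $v_i(J)=\prod_t|J_t\cap C_{i,t}|$. Call cluster $i$ \emph{heavy} if $v_i(J)>\theta$, and \emph{light} otherwise. Call point $a$ \emph{caught} if $c_t(a)\in J_t$ for all $t$. By (\ref{Eq_basis}),
\begin{equation}\label{Eq_count}
\Delta_i=r_i\,\#\{J:i\text{ is heavy}\}+\sum_{a\in X_i}\#\{J:i\text{ is light and }a\text{ is caught}\}.
\end{equation}
We claim that (\ref{Eq_rank}) holds if some design has the following properties for every $J$.
\begin{enumerate}
\item[(D1)] Each light cluster $i$ has at most $h_i$ caught points.
\item[(D2)] $r\cdot\#\{\text{heavy clusters}\}+\#\{\text{caught points of light clusters}\}\le br$.
\end{enumerate}

Given such a design, let $y_a$ have parts $(w_a,e_{u_1(a)},\dots,e_{u_\ell(a)})$ and zeros elsewhere. Choose the $w_a\in\R^{h_i}$ so that any $h_i$ or fewer from one cluster are independent. Choose generic linear maps $G_i:\R^{r_i}\to V_0$. Let $D_{i,t}$ multiply the coordinates of $\R^{r_i}$ outside part $t$ by $\epsilon$. Let $g_t$ multiply the coordinates of $\R^d$ outside $V_t$ by $\epsilon^2$. For $\epsilon\ne0$ put
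\[
U_i=G_i+\sum_{t=1}^\ell\iota_{i,t}D_{i,t},\qquad x_a=U_iy_a .
\]
The $U_i$ are injective. As $\epsilon\to0$,
\[
g_tx_a\to e_{c_t(a)},\qquad g_tU_iD_{i,t}^{-1}\to\iota_{i,t}.
\]

Apply to $\sum_i\cE_i\subset\R^d\otimes\cT$ the projection onto $V_0$ in the first factor, and $\Lambda^sg_t$ in the $t$-th factor of $\cT$. This does not increase the dimension. By the two limits, the image has a spanning set which converges to a spanning set of $\bigoplus_JL_J\otimes e_J$, where
\[
L_J=\sum_{i\text{ heavy}}G_i\R^{r_i}+\operatorname{span}\{G_iy_a: i\text{ light},\ a\in X_i\text{ caught}\}\subset V_0 .
\]

Fix $J$. Take a basis of $\R^{r_i}$ for each heavy cluster, and the caught $y_a$ for each light cluster. By (D1), the vectors taken from any one cluster are independent. By (D2), there are at most $\dim V_0$ vectors in total. Hence their images under the generic maps $G_i$ are independent. Summing over $J$ and using (\ref{Eq_count}) gives $\sum_J\dim L_J=\sum_i\Delta_i$. Rank is lower semicontinuous, so (\ref{Eq_rank}) holds for small $\epsilon\ne0$. This proves the claim.

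\medskip\noindent\textbf{Step 3: a design under (\ref{Eq_cond2}).} Here $\ell=1$. Let $g=\lceil\max_in_i/h\rceil$ and $\theta=h/g$. Put at most $\lceil k/b\rceil$ clusters in each block, and at most $g$ points of a cluster in each position. A light cluster has at most $gv_i\le h$ caught points, which is (D1). Every cluster, heavy or light, contributes at most $rv_i/\theta$ to (D2). Since $\sum_iv_i\le s\lceil k/b\rceil$, the total is at most $rs\lceil k/b\rceil g/h\le br$.

\medskip\noindent\textbf{Step 4: a design under (\ref{Eq_cond}).} Put $M=\kappa(8m)^m$ and $\theta=s^\ell/M$. Since $h_i\ge r_i/(2m)$ and $b\ge d/(2mr)$, condition (\ref{Eq_cond}) gives
\begin{equation}\label{Eq_small}
n_i\theta\le(h_i/4)^m,\qquad kM\le(b/100)^m .
\end{equation}
We use the Chernoff bound in the following form. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ is at least $\tau$ with probability at most $(e\mu/\tau)^\tau$.

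\emph{The blocks.} We first find blocks such that
\begin{equation}\label{Eq_blocks}
\sum_i\min\{1,v_i(J)/\theta\}\le b/2\quad\text{for all }J.
\end{equation}
Choose all $\beta_t(i)$ independently and uniformly. If $J_t$ has $j_t(\beta)$ elements in block $\beta$ of $V_t$, let $\omega_t(\beta)=\lceil bj_t(\beta)/s\rceil$. Then $\sum_\beta\omega_t(\beta)\le2b$. So at most $\binom{3b}b^\ell\le7^{b\ell}$ systems $\omega$ occur. Moreover
\[
v_i(J)/\theta\le Mb^{-\ell}\prod_t\omega_t(\beta_t(i)).
\]
For fixed $\omega$, the right sides truncated at $1$ are independent, and their sum has mean at most $kM(2/b)^\ell\le(b/2)50^{-m}$. Hence (\ref{Eq_blocks}) fails with probability at most
\[
7^{b\ell}(e\,50^{-m})^{b/2}\le(e/50)^{b/2}<1.
\]
Fix blocks satisfying (\ref{Eq_blocks}). Every $J$ then has at most $b/2$ heavy clusters.

\emph{The positions in one cluster.} Choose the tuples $(u_1(a),\dots,u_\ell(a))$, $a\in X_i$, independently and uniformly in $\{1,\dots,h_i\}^\ell$. By (\ref{Eq_small}), a product set with at most $\theta$ elements receives on average at most $n_i\theta/h_i^\ell\le h_i4^{-m}$ points. There are at most $2^{\ell h_i}$ product sets. So the probability that one of size at most $\theta$ receives $h_i$ or more points is at most
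\[
(2^\ell e\,4^{-m})^{h_i}\le e/8<1/2.
\]
Condition on the complementary event, independently for each cluster. Then (D1) holds, since the positions caught by $J$ form a product set of size at most $v_i(J)$.

\emph{All clusters together.} Fix $J$. For a point $a$ of a light cluster $i$, put $p_a=2v_i(J)/h_i^\ell$. Conditioning at most doubles the probability of an event within one cluster. Therefore the points of any set $A$ drawn from light clusters are all caught with probability at most $\prod_{a\in A}p_a$. By (\ref{Eq_small}) and (\ref{Eq_blocks}),
\[
\sum_ap_a\le2\sum_{i\text{ light}}\frac{h_i}{4^m}\,\frac{v_i(J)}{\theta}\le\frac{br}{m4^m}.
\]
Let $\tau=\lceil br/2\rceil$. At least $\tau$ points of light clusters are caught with probability at most
\[
\frac{(\sum_ap_a)^\tau}{\tau!}\le\Big(\frac{2e}{m4^m}\Big)^\tau.
\]
This event depends on $J$ only through the coordinates of $V_t$ contained in $J_t$, for which there are at most $2^{\ell br}\le4^{\ell\tau}$ choices. The total failure probability is at most $(e/(2m))^\tau<1$. So some design has fewer than $br/2$ such points for every $J$. Together with the bound on heavy clusters, this gives (D2). \qed

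\subsection*{Proof of Proposition \ref{Prop_one}}
The space $\cK(X)$ is unchanged when an invertible linear map is applied to all points. So we may assume that the points are $y_1,\dots,y_n\in\R^r\subset\R^d$.

\medskip\noindent\textbf{Step 1: any $n>\nu(r)$ nonzero points have a nonzero syzygy.} Let $\cB'(y)\subset\cB(y)$ be the span of the tensors $(y\wedge z_2\wedge\dots\wedge z_s)^{\otimes\ell}$ with $z_j\in\R^r$. All the spaces $y\otimes\cB'(y)$ lie in the span $\mathcal{W}$ of the $GL_r$-orbit of $e_1\otimes(e_1\wedge\dots\wedge e_s)^{\otimes\ell}$. This is a highest weight vector of weight $\lambda=(\ell+1,\ell,\dots,\ell,0,\dots,0)$, with $s-1$ entries equal to $\ell$.

In a tensor representation, the orbit of a highest weight vector spans an irreducible module, whose dimension is given by Weyl's formula \cite{FH}:
\[
\dim\mathcal{W}=\prod_{1\le i<j\le r}\frac{\lambda_i-\lambda_j+j-i}{j-i}.
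\]
Likewise $\cB'(e_1)$ is the irreducible $GL_{r-1}$-module of highest weight $(\lambda_2,\dots,\lambda_r)$. Its dimension is the product of the factors with $i\ge2$. Therefore
\[
\frac{\dim\mathcal{W}}{\dim\cB'(y)}=\prod_{j=1}^{s-1}\frac{j+1}{j}\prod_{j=s}^{r-1}\frac{m+j}{j}=\nu(r).
\]
For $n>\nu(r)$ the spaces $y_a\otimes\cB'(y_a)$ cannot be independent, which gives a nonzero syzygy.

\medskip\noindent\textbf{Step 2: no splitting.} The space $\cK$ is defined by linear algebra with coefficients polynomial in the points. So we may regard the coordinates of the points as indeterminates and work over their field of rational functions. Dimensions and nonzero minors are preserved by field extension and by generic specialization.

Let $n>\nu(r)$ and $\delta(n)=n-\dim\cK$. Then $r\le\delta(n)\le n-1$. Permuting the points permutes the coordinates of $\cK$. Since one maximal minor of a basis of $\cK$ is nonzero, all of them are. It follows that:
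\begin{quote}
$(*)$ Every nonzero vector of $\cK$ has at least $\delta(n)+1$ nonzero entries, and every set of $\delta(n)+1$ indices is the support of a vector of $\cK$, unique up to scale.
\end{quote}
Given a nontrivial partition, choose such a set meeting two parts. If $\cK$ split, a part of the corresponding vector would violate $(*)$. This proves the first assertion.

\medskip\noindent\textbf{Step 3: reaching the whole kernel.} We use a stationarity argument, in the spirit of those for secant varieties (see \cite{BC}). A syzygy of $n$ points is also one of $n+1$ points, so $(*)$ gives $\delta(n+1)\le\delta(n)$. We show that $\delta(n+1)=\delta(n)=\delta$ implies $\delta=r$. Since $\delta(\lfloor\nu(r)\rfloor+1)\le\lfloor\nu(r)\rfloor$, it will follow that $\delta(n)=r$ for all $n\ge2\lfloor\nu(r)\rfloor+1-r$, which proves the second assertion.

Work with $n+1\ge\delta+2$ points. Associate to each point the class of its unit vector modulo $\cK$. By $(*)$, the classes of any $\delta$ points form a basis of the quotient. For a tuple $\mathbf{y}=(y_1,\dots,y_\delta)$ and another point $y$, let $c(\mathbf{y};y)$ be the coordinate vector of the class of $y$ in this basis.

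The vector $c(\mathbf{y};y)$ is read from the unique relation in $\cK$ on these $\delta+1$ points. Because $\delta(n)=\delta$, this relation is still present after any other point is deleted. So $c$ is a rational function of $\mathbf{y}$ and $y$ alone. By symmetry it is the same function for every choice of indices. From the definition of $\cK$,
\begin{equation}\label{Eq_equi}
c(g\mathbf{y};gy)=c(\mathbf{y};y)\quad(g\in GL_r),\qquad c(\mathbf{y};\alpha y)=\alpha\,c(\mathbf{y};y)\quad(\alpha\ne0).
\end{equation}

Let $\mathbf{y}'$ be $\mathbf{y}$ with $y_j$ replaced by a further point $y'$. Changing basis gives
\begin{equation}\label{Eq_change}
c(\mathbf{y}';y)=P\,c(\mathbf{y};y),
\end{equation}
where $Pe_j=c(\mathbf{y}';y_j)$ and the other columns of $P$ are unit vectors. The matrix $P$ is invertible and does not involve $y$.

Regard the entries of $c(\mathbf{y};y)$ as rational functions of $y$ over $\R(\mathbf{y})$. Let $q(\mathbf{y};y)$ be their least common denominator, monic for a fixed monomial order. By (\ref{Eq_change}), $q(\mathbf{y}';y)=q(\mathbf{y};y)$, so $q$ does not involve $y_j$. This holds for each $j$, hence $q\in\R[y]$. By (\ref{Eq_equi}), $q(gy)$ is a scalar multiple of $q(y)$ for every $g$. The group $SL_r(\R)$ has no nontrivial characters and is transitive on $\R^r\setminus\{0\}$, so $q$ is constant.

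Thus $c$ is polynomial in $y$, and by (\ref{Eq_equi}) it is linear: $c(\mathbf{y};y)=Ay$ for a $\delta\times r$ matrix $A$ over $\R(\mathbf{y})$. Now (\ref{Eq_change}) is an identity of polynomials in $y$. Substituting $y=y_j$ gives $Pe_j=PAy_j$, so $Ay_j=e_j$ for all $j$. Hence $A$ has rank $\delta$, and $\delta\le r$. \qed

\subsection*{Proof of Theorem \ref{Thm_barrier}}
Green's hyperplane restriction theorem \cite{Green}, applied $d-r$ times, states the following. Let $\mathcal{U}$ be a $p$-dimensional space of forms of degree $e$ in $z_1,\dots,z_d$. Let $\rho$ be the dimension of its restriction to a generic $r$-dimensional subspace. Then $\rho$ is at least the number of monomials in $z_1,\dots,z_r$ among the $p$ lexicographically first monomials of degree $e$. (A related use of such bounds for holomorphic maps is in \cite{GN}.) We first deduce
\begin{equation}\label{Eq_green}
\rho<N_m(r)\quad\Longrightarrow\quad p\le2m(d/r)^{m-1}\rho .
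\end{equation}

We may assume $p\ge1$. Then $\rho\ge1$, so $r\ge2$. Choose $\mu\ge1$ with $N_{\mu-1}(d)\le p<N_\mu(d)$. The first $p$ monomials of degree $e$ agree with the first $p$ of degree $\mu$ up to a common power of $z_1$, so we may count the latter. Let $j\ge1$ be the largest index such that they include all monomials of degree $\mu$ divisible by one of $z_1,\dots,z_j$. Then $\rho\ge N_{\mu-1}(r)$, so $\mu\le m$.

If $j\ge r$, then $\rho\ge N_\mu(r)$. Hence $\mu<m$, and $p<N_\mu(d)\le(d/r)^\mu\rho$. If $j<r$, then $p\le(j+1)N_{\mu-1}(d)$. Since $N_\mu(t)/t$ is nondecreasing in $t$,
\[
\rho\ge N_\mu(r)-N_\mu(r-j)\ge\frac jrN_\mu(r)\ge\frac j\mu N_{\mu-1}(r).
\]
Thus $p\le2\mu(d/r)^{\mu-1}\rho$. This proves (\ref{Eq_green}).

The bound extends to any finite dimensional space $\mathcal{U}$ of polynomials. Let $\mathcal{U}_e$ consist of the degree $e$ parts of the elements of degree at most $e$. Let $p_e$ and $\rho_e$ be its dimension and restricted dimension. Then $p=\sum_ep_e$. Also $\rho\ge\sum_e\rho_e$, because polynomials with independent leading forms are independent. Now apply (\ref{Eq_green}) to each $\mathcal{U}_e$ and add.

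Let $\mathcal{U}$ be spanned by the coordinates of $\varphi$. For generic data, $\varphi(X_i)$ has rank $\min(n_i,\rho)$. A block diagonal feasible matrix with zero diagonal makes the columns of each $\varphi(X_i)$ dependent. So $n_i>\rho$, and each $\varphi(X_i)$ has rank $\rho\geq1$. By Theorem \ref{Thm_proj}, $\ker\varphi(X)$ splits along the clusters. Hence the spans of the $\varphi(X_i)$ are independent, and $k\rho\le p$. By (\ref{Eq_green}) and the assumption on $k$, we get $\rho\ge N_m(r)$. \qed

\subsection*{Proof of Theorem \ref{Thm_tight}}
Problem (\ref{Eq_KLSR}) is feasible by Proposition \ref{Prop_one} and Theorem \ref{Thm_proj}. Let
\[
n'=\max\Big\{1,\Big\lfloor\frac{r^m}{(8m)^ms^\ell}\Big\rfloor\Big\}.
\]
Since $\nu(r)\ge r^m/(m!\,s^\ell)$, each cluster has at least $n'$ points.

We claim that $n'$ generic points of one subspace have no nonzero syzygy. This is clear if $n'=1$. Otherwise use the proof of Proposition \ref{Prop_split} with one cluster and $\theta=s^\ell$. Then $\cH=0$ and the cluster is always light. The first inequality in (\ref{Eq_small}) holds, so the choice of positions in one cluster gives (D1). Condition (D2) follows from $h_1\le br$. Now (\ref{Eq_rank}) says that the spaces $x_a\otimes\cB(x_a)$ are independent, which is the claim.

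Keep $n'$ points of each cluster. In total there are $kn'>d^m/s^\ell\ge\nu(d)$ of them. Step 1 of the proof of Proposition \ref{Prop_one}, applied to $\R^d$, gives a nonzero syzygy $Y$ supported on these points. Some row block $Y_i$ is nonzero, and then $X_iY_i\ne0$ by the claim. So a column of $Y$ lies in $\cK(X)$, while its $i$-th part does not even lie in $\ker X$. Hence $\cK(X)$ does not split along the clusters, and Theorem \ref{Thm_proj} completes the proof. \qed

\end{document}
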